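\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Af}{\A_{\N}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\Rd}{\mathcal{R}_d}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vphi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\lin}{span}

\title{Stability of Process Dimension for Classical and Non-Commutative Processes}
\author{Claude}
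\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the process dimension of states on a spin chain with finite-dimensional
site algebra, including stochastic processes over a finite alphabet. L\"ohr,
Szko{\l}a and Ay showed that it is lower semi-continuous and, for stationary
states, additive over ergodic components. We extend both properties to the number
of past--future canonical correlations of a stationary state that exceed a
threshold $t\in[0,1)$, and we prove a quantitative converse to semi-continuity.
A state whose Hankel rank on a window of size $N$ is at most $d$ lies within
$O(\log N/N)$, in an explicit metric for the weak* topology, of a state that has
process dimension at most $d$ and is generated by a finite classical or quantum
memory. For a stationary state with at most $d$ canonical correlations above a
small $t>0$, the distance is $O\bigl((\log\log\frac1t)^2/\log\frac1t\bigr)$. The
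constants depend only on $d$ and the site algebra. For $d\ge2$, binary processes
show that both rates are optimal up to their numerators. The approximants need not
be stationary, but a stationary state has stationary ones at the square root of
these rates. In particular, the mixing C*-finitely correlated states of process
dimension at most $d$ are dense among all stationary states of process dimension
at most $d$.
\end{abstract}

\section{Introduction}

A complexity measure for processes should be compatible with approximation. One
part of this requirement is lower semi-continuity: a limit of simple processes is
simple. The other part points in the opposite direction. A process that looks
simple, because it is observed for a limited time or with limited accuracy, should
be close to one that really is simple. Ideally, the latter can also be produced by
a finite physical device.

We examine these questions for the \emph{process dimension}, the least dimension
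of an observable operator model (OOM) of the process (\cite{Heller,Jaeger}). On a
quantum spin chain, the stationary states of finite process dimension are the
finitely correlated states of Fannes, Nachtergaele and Werner (\cite{FNW}). Our
starting point is the work \cite{LSA} of L\"ohr, Szko{\l}a and Ay. They proved, for
finite-dimensional site algebras, that process dimension is weak* lower
semi-continuous, and that the dimension of a stationary state is the sum of the
dimensions of its ergodic components. We work in the same setting. A short Hilbert
space argument shows that, for stationary states, both theorems are the case $t=0$
of theorems about the number $\dim_t$ of canonical correlations between past and
future that exceed $t$. Unlike process dimension, $\dim_t$ ignores weak
correlations, so the extended decomposition formula also carries information about
states of infinite dimension.

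Our main concern is the opposite direction. Suppose that a state has Hankel rank at
most $d$ on a window of size $N$. We construct a state of process dimension at most
$d$ whose first $k$ sites differ from the given ones by $O(k\log N/N)$ in norm, for
all $k$. If the given state is stationary and satisfies $\dim_t\le d$ for a small
$t>0$, we obtain the error $O\bigl(k(\log\log\frac1t)^2/\log\frac1t\bigr)$. No
mixing assumption and no lower bound on singular values is needed, and the
constants depend only on $d$ and the site algebra. For binary processes and
$d\ge2$, errors of order $1/N$ and $1/\log\frac1t$, respectively, are unavoidable
already on $2d-1$ sites. The states we construct are generated by a finite quantum
memory, and in the classical case by a finite hidden Markov model (HMM). They need
not be stationary. For stationary approximants of stationary states we prove only
the square root of the above rates.

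The difficulty is positivity. Truncation of Hankel matrices (\cite{BPP}) and the
stable spectral reconstruction of finitely correlated states (\cite{FGLRW}) produce
linear models of the desired dimension, but these need not define states. In OOM
theory this is called the negative probability problem (\cite{ZJ}), and positivity
at all lengths is undecidable (\cite{KGE}, see also \cite{DCCWP}). Even a positive
model need not come from a finite quantum memory. This was a question of
\cite{FNW}, settled by Fanizza, Lumbreras and Winter with examples of dimension
three (\cite{FLW}). It is shown in \cite{FNW} that the C*-finitely correlated
states are dense among the stationary ones, but that construction does not keep the
dimension bounded. The approximate purifications of \cite{DKN} concern finitely
many tensor factors, and their trace norm bounds depend on the ambient dimension.
Our results imply density \emph{without any increase of process dimension}. In the
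classical case, this qualitative consequence can also be obtained from Heller's
polyhedral cone criterion (\cite{Heller}). We are not aware of an earlier proof in
the non-commutative case, or of the uniform rates in either case.

Section~2 fixes notation and recalls the models involved. In Section~3 we define
$\dim_t$ and prove its semi-continuity and ergodic decomposition. Section~4
contains the construction of a positive model from a finite window. The stability
theorems, the density theorem and the lower bounds follow in Section~5.

\section{Linear Models and Finite Memories}

Throughout, $\A$ is a unital C*-subalgebra of the $q\times q$ matrices, and $\omega$
is the normalised trace $\frac1q\mathrm{tr}$ restricted to $\A$. We write
$\A_n=\A^{\otimes n}$, with $\A_0=\C$, and regard $\A_n$ as the algebra of the first
$n$ sites in the C*-tensor product $\Af$. The restriction of $\rho\in\Af^*$ to
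$\A_n$ is denoted by $\rho|_n$. For commutative $\A$, states on $\Af$ are
distributions of processes over a finite alphabet. Since every $\A_k$ is
finite-dimensional,
\[
  D(\vphi,\psi)=\sup_{k\ge1}\frac1k\,\bigl\|(\vphi-\psi)|_k\bigr\|
\]
is a metric for the weak* topology on states. Note that
\begin{equation}\label{eq:dom}
  \psi|_k\ge(1-\eps)^k\vphi|_k
  \quad\Longrightarrow\quad
  \bigl\|(\vphi-\psi)|_k\bigr\|\le2\bigl(1-(1-\eps)^k\bigr)\le2k\eps
\end{equation}
for $0\le\eps\le1$.

\begin{definition}
A \emph{linear model} $(V,T,v,\ell)$ consists of a vector space $V$, operators $T_a$
on $V$ depending linearly on $a\in\A$, a vector $v$ and a linear form $\ell$, such
that $\ell(v)=1$ and $\ell T_\one=\ell$. It \emph{generates} the consistent family of
functionals
\[
  a_1\otimes\cdots\otimes a_n\longmapsto \ell\,T_{a_n}\cdots T_{a_1}v
\]
on the algebras $\A_n$. If all of them are positive, they define a state on $\Af$,
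and the model is an \emph{OOM} of this state.
\end{definition}

For $A\in\A_n$ and $\rho\in\Af^*$ put $\tau_A\rho=\rho(A\otimes\,\cdot\,)$. Here the
length $n$ is considered part of $A$, and $\tau_B\tau_A=\tau_{A\otimes B}$. On
$\Af^*$ we always use the form $\ell(\rho)=\rho(\one)$.

\begin{definition}
The \emph{process dimension} $\dim(\vphi)$ of a state $\vphi$ is the dimension of
$V_\vphi=\lin\{\tau_A\vphi : A\in\A_n,\ n\ge0\}$. Its \emph{Hankel rank on the window
of size $N$} is
\[
  \rk_N(\vphi)=\dim\lin\bigl\{(\tau_A\vphi)|_N : A\in\A_n,\ 0\le n\le N\bigr\}.
\]
For $d\in\N$, the set of states with $\dim(\vphi)\le d$ is denoted by $\Sd$.
\end{definition}

The \emph{canonical OOM} $(V_\vphi,\tau,\vphi,\ell)$ generates $\vphi$. Every other
OOM of $\vphi$ has dimension at least $\dim(\vphi)$, because
$\tau_{a_1\otimes\cdots\otimes a_n}\vphi$ is a linear function of
$T_{a_n}\cdots T_{a_1}v$. The number $\rk_N(\vphi)$ is the rank of a finite matrix
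that depends linearly on $\vphi|_{2N}$, and it increases to $\dim(\vphi)$. Hence
\begin{equation}\label{eq:closed}
  \Sd=\bigcap_N\{\vphi:\rk_N(\vphi)\le d\}
\end{equation}
is closed. This is the semi-continuity theorem of \cite{LSA}.

\begin{definition}
A state is \emph{realisable} if it has an OOM of the form
\[
  V=\B^*,\qquad T_a\rho=\rho\circ\mathcal{E}(a\otimes\,\cdot\,),\qquad
  v=\beta,\qquad \ell(\rho)=\rho(\one),
\]
where $\B$ is a finite-dimensional C*-algebra, $\mathcal{E}\colon\A\otimes\B\to\B$ is
unital and completely positive, and $\beta$ is a state on $\B$. If $\A$ is
commutative, we require $\B$ to be commutative too, so that the model is a finite
HMM. The set of realisable states in $\Sd$ is denoted by $\Rd$.
\end{definition}

If also $T_\one\beta=\beta$, the state is C*-finitely correlated in the sense of
\cite{FNW}. In the definition of $\Rd$, the number $d$ bounds the process dimension
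and not the size of the memory $\B$. We shall obtain realisations by concatenating
finite blocks.

\begin{lemma}[concatenation]\label{lem:concat}
Let $Z_1,Z_2,\ldots$ be a homogeneous Markov chain on a finite set. For each of its
values $z$, let $\mu_z$ be a state on $\A_{k(z)}$, where $k(z)\ge1$. Then the
expectation of $\mu_{Z_1}\otimes\mu_{Z_2}\otimes\cdots$ is realisable.
\end{lemma}
\begin{proof}
The memory holds $z$ and the part of the current block that has not been emitted yet.
Let $p$ be the transition matrix and $\B=\bigoplus_z\bigoplus_{j=1}^{k(z)}\A_j$. For
$b=(b_{z,j})\in\B$ set
\[
  \mathcal{E}(a\otimes b)_{z,j}=
  \begin{cases}
    a\otimes b_{z,j-1}, & j\ge2,\\
    a\,\sum_{y}p(z,y)\,\mu_{y}(b_{y,k(y)}), & j=1.
  \end{cases}
\]
This map is unital and completely positive. Together with
$\beta(b)=\sum_z\Pr(Z_1=z)\,\mu_z(b_{z,k(z)})$ it generates the given state.
\end{proof}

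\section{Infinite Pasts and Canonical Correlations}

In this section $\vphi$ is stationary, and we identify it with its shift-invariant
extension to $\A_\Z$. Let $(\Hi,\pi,\xi)$ be its GNS representation. The past and the
future span the subspaces
\[
  \Hi^-=\overline{\pi(\A_{-\N_0})\xi},\qquad \Hi^+=\overline{\pi(\Af)\xi}.
\]
Let $\Gamma_\vphi\colon\Hi^+\to\Hi^-$ be the restriction of the orthogonal projection
onto $\Hi^-$. Classically, $\Gamma_\vphi$ is conditional expectation given the past,
and its singular values are the canonical correlations. For finite-dimensional
bipartite quantum states, these singular values were studied by Beigi (\cite{Beigi}).

\begin{definition}
For $0\le t<1$, let $\dim_t(\vphi)$ be the rank of the spectral projection of
$|\Gamma_\vphi|$ for the interval $(t,1]$. Equivalently, it is the supremum of the
dimensions of finite-dimensional subspaces $U\subseteq\Hi^+$ with
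$\|\Gamma_\vphi\zeta\|>t\|\zeta\|$ for all $\zeta\in U\setminus\{0\}$.
\end{definition}

\begin{remark}
\begin{enumerate}
\item We have $\dim_t(\vphi)\ge1$, since $\Gamma_\vphi\xi=\xi$.
\item By stationarity, $V_\vphi$ consists of the functionals $\vphi(X\otimes\,\cdot\,)$
  with $X$ local in the past. Thus $\dim(\vphi)$ is the rank of $\Gamma_\vphi$, that is,
  $\dim_0(\vphi)=\dim(\vphi)$.
\item If $\Gamma_\vphi$ is compact, $\dim_t(\vphi)$ is finite for every $t>0$, whether or
  not $\dim(\vphi)$ is.
\end{enumerate}
\end{remark}

We write $s_{\min}$ for the smallest singular value of a square matrix.

\begin{lemma}\label{lem:criterion}
We have $\dim_t(\vphi)\ge k$ if and only if there are local elements
$X_1,\ldots,X_k\in\A_{-\N_0}$ and $Y_1,\ldots,Y_k\in\Af$ with
\begin{equation}\label{eq:criterion}
  s_{\min}\bigl(\vphi(X_i^*Y_j)\bigr)_{ij}
  >t\,\bigl\|\bigl(\vphi(X_i^*X_j)\bigr)_{ij}\bigr\|^{1/2}
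      \bigl\|\bigl(\vphi(Y_i^*Y_j)\bigr)_{ij}\bigr\|^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $x\colon\C^k\to\Hi^-$ and $y\colon\C^k\to\Hi^+$ have the columns $\pi(X_i)\xi$ and
$\pi(Y_i)\xi$. Then \eqref{eq:criterion} reads
$s_{\min}(x^*\Gamma_\vphi y)>t\|x\|\|y\|$. It implies $\|\Gamma_\vphi yc\|>t\|yc\|$ for all
$c\ne0$, so the range of $y$ is a $k$-dimensional subspace as in the definition.
Conversely, given such a subspace $U$, the inequality holds for isometries $y$ onto $U$
and $x$ onto $\Gamma_\vphi U$. Being strict, it survives approximation of the columns by
local vectors.
\end{proof}

We use two standard facts (\cite[Sec.~4.3]{BR}). A stationary state is the barycentre of
a unique probability measure $\nu$ on the ergodic states. In the GNS representation of an
ergodic state, the only shift-invariant vectors are the multiples of the cyclic vector.

\begin{theorem}\label{thm:spectral}
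For every $t\in[0,1)$, the function $\dim_t$ is weak* lower semi-continuous on the
stationary states. If $\vphi$ is stationary with ergodic decomposition $\nu$, then
\[
  \dim_t(\vphi)=\sum_{\psi\in\operatorname{supp}(\nu)}\dim_t(\psi),
\]
where the sum is infinite if the support is infinite.
\end{theorem}
\begin{proof}
For fixed $X_i$ and $Y_i$, condition \eqref{eq:criterion} is weak* open. This proves
semi-continuity.

Let $\psi_1,\ldots,\psi_k$ be distinct ergodic states in the support of $\nu$. Choose a
local self-adjoint $A$ for which the numbers $\psi_i(A)$ are distinct. Let $A_n^+$ and
$A_n^-$ be averages of $n$ consecutive translates of $A$, all located in the future and in
the past, respectively. For every ergodic $\psi$ and every polynomial $f$,
\begin{equation}\label{eq:mean}
  \pi_\psi\bigl(f(A_n^\pm)\bigr)\xi_\psi\longrightarrow f\bigl(\psi(A)\bigr)\xi_\psi .
\end{equation}
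For $f(x)=x$ this is the mean ergodic theorem. The general case follows because
$\|A_n^\pm\|\le\|A\|$ and $f(x)-f(c)$ is divisible by $x-c$.

\emph{Finite support.} Let $\vphi=\sum_{i=1}^kp_i\psi_i$ with all $p_i>0$. We may compute
$\Hi^\pm$ in the representation $\bigoplus_i\pi_{\psi_i}$ with the vector
$\bigoplus_i\sqrt{p_i}\,\xi_{\psi_i}$. By \eqref{eq:mean} and Lagrange interpolation, every
$\xi_{\psi_i}$ lies in both $\Hi^+$ and $\Hi^-$. Each of these spaces is invariant under
the algebra of its half-chain, so $\Hi^\pm=\bigoplus_i\Hi_{\psi_i}^\pm$. Hence
$\Gamma_\vphi=\bigoplus_i\Gamma_{\psi_i}$, which gives the formula.

\emph{Infinite support.} Now $k$ can be arbitrarily large. The law of
$\psi\mapsto\psi(A)$ under $\nu$ has at least $k$ points in its support, so it admits
orthonormal real polynomials $f_1,\ldots,f_k$. Take $X_i=f_i(A_n^-)$ and $Y_i=f_i(A_n^+)$.
By \eqref{eq:mean} and dominated convergence, all three matrices in \eqref{eq:criterion}
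tend to the identity. As $t<1$, we obtain $\dim_t(\vphi)\ge k$.
\end{proof}

\section{Finite Windows and Positive Models}

Let $\vphi$ now be an arbitrary state on $\Af$. Its conditional states after at most $n$
steps form the set
\[
  K_n=\overline{\operatorname{conv}}\,
  \bigl\{\tau_A\vphi : A\in\A_j,\ 0\le j\le n,\ A\ge0,\ \vphi(A)=1\bigr\}.
\]
This is a compact set of states in a finite-dimensional space, it contains $\vphi$, and it
increases with $n$. The relation $\tau_B\tau_A=\tau_{A\otimes B}$ gives
\begin{equation}\label{eq:K}
  \tau_B\rho\in\rho(B)\,K_{n+j}\qquad\text{for }\rho\in K_n,\ B\in\A_j,\ B\ge0 .
\end{equation}
Define
\[
  \vol_r(n)=\max\,\Bigl|\det\bigl(\rho_i(B_j)\bigr)_{i,j=1}^r\Bigr|,
\]
where the maximum runs over $\rho_1,\ldots,\rho_r\in K_n$ and self-adjoint contractions
$B_1,\ldots,B_r\in\A_n$ with $B_1=\one$. Then $\vol_1(n)=1$ and $\vol_r(n)\le r^r$, and
$\vol_r(n)$ is non-decreasing in $n$. If $\rk_N(\vphi)\le d$, then $\vol_{d+1}(N)=0$.

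For $d\in\N$ and $0<\eps\le\frac12$ we put
\[
  \theta=\frac{\eps}{16d^2q^3},\qquad
  L=\Bigl\lceil\frac{12dq^3}{\eps}\Bigr\rceil,\qquad
  N_\eps=2Ld^2\Bigl\lceil\log_2\frac1\theta\Bigr\rceil .
\]
Since $L\le13dq^3/\eps$ and $\lceil\log_2(1/\theta)\rceil\le8\log_2(dq/\eps)$, we have
\begin{equation}\label{eq:Neps}
  N_\eps\le\frac{208\,(dq)^3}{\eps}\,\log_2\frac{dq}{\eps}.
\end{equation}

\begin{proposition}\label{prop:repair}
If $\vol_{d+1}(N_\eps)\le\theta^{d^2}$, there is a state $\psi\in\Rd$ with
$D(\vphi,\psi)\le2\eps$.
\end{proposition}

We assume the hypothesis for the rest of the section. The plan is to compress the canonical
OOM to the span of at most $d$ conditional states and to reset it with probability $\eps$ at
each site. The first lemma selects these states. It combines the maximal volume principle of
matrix approximation (\cite{GT}) with the choice of a range of lengths on which the volumes
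grow slowly.

\begin{lemma}[interpolation]\label{lem:interp}
There are $n\ge0$, $1\le r\le d$, states $\rho_1,\ldots,\rho_r\in K_n$ and self-adjoint
$F_1,\ldots,F_r\in\A_n$ with $\rho_j(F_i)=\delta_{ij}$ and $\sum_iF_i=\one$, such that the
projection $\Pi\rho=\sum_i\rho(F_i)\rho_i$ on $\Af^*$ satisfies
\[
  |\rho(F_i)|\le2\qquad\text{and}\qquad
  \bigl|(\rho-\Pi\rho)(a\otimes F_i)\bigr|\le4d\theta\|a\|
\]
for all $i$, all $\rho\in K_{n+2L}$ and all self-adjoint $a\in\A$.
\end{lemma}
\begin{proof}
Let
\[
  \Phi(n)=\max_{1\le r\le d}\theta^{-r(r-1)/2}\vol_r(n).
\]
Because $d\le1/\theta$, we have $1\le\Phi\le\theta^{-d(d+1)/2}\le\theta^{-d^2}$. So $\Phi$
cannot more than double in each of $d^2\lceil\log_2(1/\theta)\rceil$ consecutive steps of
length $2L$. Hence there is an $n$ with $n'=n+2L\le N_\eps$ and $\Phi(n')\le2\Phi(n)$. Let
$r$ attain the maximum in $\Phi(n)$, and put $w=\vol_r(n)>0$. Then
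\begin{equation}\label{eq:vols}
  \vol_r(n')\le2w,\qquad \vol_{r+1}(n')\le2\theta^rw,\qquad
  \vol_{r-1}(n)\le\theta^{1-r}w ,
\end{equation}
where the last inequality is meant for $r\ge2$. All of these follow from the choice of $n$
and $r$, except for the second one when $r=d$. In that case the hypothesis yields
$\vol_{d+1}(n')\le\theta^{d(d+1)/2}\Phi(n)=\theta^dw$.

Choose $\rho_i$ and $B_j$ attaining $\vol_r(n)$. Let $G=(\rho_i(B_j))_{ij}$, let
$(c_{ji})=G^{-1}$, and set $F_i=\sum_jc_{ji}B_j$. Then $\rho_j(F_i)=\delta_{ij}$. An element
of the span of the $B_j$ is determined by its values under $\rho_1,\ldots,\rho_r$, so
$\sum_iF_i=\one$.

Let $\rho\in K_{n'}$. Replacing row $i$ of $G$ by $(\rho(B_j))_j$ multiplies the determinant
by $\rho(F_i)$. Thus $|\rho(F_i)|\le2$ by \eqref{eq:vols}. For self-adjoint $B\in\A_{n'}$, the
Schur complement formula gives
\[
  \det\begin{pmatrix}G&(\rho_i(B))_i\\(\rho(B_j))_j&\rho(B)\end{pmatrix}
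  =\det G\cdot(\rho-\Pi\rho)(B),
\]
and therefore $|(\rho-\Pi\rho)(B)|\le2\theta^r\|B\|$.

It remains to bound $\|F_i\|$. For $j\ge2$, the cofactor defining $c_{ji}$ retains the column
of $B_1=\one$, so $|c_{ji}|\le\theta^{1-r}$. The equation $\rho_1(F_i)=\delta_{i1}$ then gives
$|c_{1i}|\le1+(r-1)\theta^{1-r}$. Hence $\|F_i\|\le2r\theta^{1-r}$, and we conclude by taking
$B=a\otimes F_i\in\A_{n+1}$.
\end{proof}

With these data, define operators on $\Af^*$, linear in $a\in\A$, by
\[
  M_a=\Pi\tau_a\Pi,\qquad E_a=M_a-\Pi\tau_a,\qquad
  R_a\rho=\omega(a)\,\ell(\rho)\,\frac1r\sum_i\rho_i .
\]
They describe the compressed dynamics, the compression error and the reset. All three have
their range in $\lin\{\rho_1,\ldots,\rho_r\}$. For $X\in\{M,E,R\}$, $\rho\in K_n$, $0\le g<2L$
and $1\le i\le r$, let $X[\rho,g,i]$ be the functional on $\A_{g+1}$ given by
\[
  X[\rho,g,i](A\otimes a)=(X_a\tau_A\rho)(F_i),\qquad A\in\A_g,\ a\in\A .
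\]
In particular, $R[\rho,g,i]=\frac1r\,\rho|_g\otimes\omega$ is positive.

We write $\pm h\le p$ if the functionals $p+h$ and $p-h$ are positive. The identity
\[
  2\,(p\otimes p'\pm h\otimes h')=(p+h)\otimes(p'\pm h')+(p-h)\otimes(p'\mp h')
\]
shows that
\begin{equation}\label{eq:tensor}
  \pm h\le p,\quad\pm h'\le p'\quad\Longrightarrow\quad\pm\,h\otimes h'\le p\otimes p' .
\end{equation}
The next lemma uses this in the manner familiar from the separability of very noisy states
(\cite{Braunstein}).

\begin{lemma}[domination]\label{lem:dom}
Let $\kappa=\eps/4$. For all $\rho$, $g$ and $i$ as above,
\[
  \pm E[\rho,g,i]\le\kappa\,R[\rho,g,i]\qquad\text{and}\qquad
  \pm M[\rho,g,i]\le\kappa L\,R[\rho,g,i].
\]
\end{lemma}
\begin{proof}
Let $\rho'\in K_{n+2L-1}$, and let $a$ be self-adjoint. Since $\Pi$ does not change the value
of a functional at $F_i$,
\[
  (E_a\rho')(F_i)=(\Pi\rho'-\rho')(a\otimes F_i),\qquad
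  (M_a\rho')(F_i)=(\tau_a\rho')(F_i)+(E_a\rho')(F_i).
\]
These numbers are real. Applying \eqref{eq:K} and Lemma~\ref{lem:interp} to the positive and
negative parts of $a$, we get $|(\tau_a\rho')(F_i)|\le2\rho'(|a|)\le2\|a\|$. Thus
$|(X_a\rho')(F_i)|\le c_X\|a\|$ for $X\in\{E,M\}$, with $c_E=4d\theta$ and $c_M=3$.

Let $(b_\alpha)$ be a self-adjoint basis of $\A$ with
$\omega(b_\alpha b_{\alpha'})=\delta_{\alpha\alpha'}$. It has at most $q^2$ elements, each of
norm at most $\sqrt q$. We have
\[
  X[\rho,g,i]=\sum_\alpha h_\alpha\otimes\omega(b_\alpha\,\cdot\,),\qquad
  h_\alpha(A)=(X_{b_\alpha}\tau_A\rho)(F_i).
\]
By \eqref{eq:K} and the preceding bound, $\pm h_\alpha\le c_X\sqrt q\,\rho|_g$. Moreover,
$\pm\omega(b_\alpha\,\cdot\,)\le\sqrt q\,\omega$. Hence \eqref{eq:tensor} gives
$\pm X[\rho,g,i]\le c_Xq^3r\,R[\rho,g,i]$. Finally, $c_Eq^3r\le\kappa$ and
$c_Mq^3r\le\kappa L$.
\end{proof}

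A single reset of weight $\eps$ thus absorbs the error $E$, but it absorbs only a fraction
$1/L$ of $M$. We therefore split each block of $L$ steps without a reset into $L$ equal
parts, and let a different site absorb each part.

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
\emph{1.~The model.} Let $T_a=(1-\eps)M_a+\eps R_a$. We have $\ell\Pi=\ell$ and
$\ell M_\one=\ell R_\one=\ell$. So $(\Pi\Af^*,T,\Pi\vphi,\ell)$ is a linear model of dimension
$r\le d$. Denote the functional that it generates on $\A_k$ by $\psi_k$. We have to show that
the $\psi_k$ are the restrictions of a realisable state close to $\vphi$.

Call a linear family $(X_a)_{a\in\A}$ of operators on $\Af^*$ a \emph{letter}. To a word
$X^1\cdots X^k$ and to $\rho\in\Af^*$ we associate the functional
\[
  \langle X^1\cdots X^k\rangle_\rho(a_1\otimes\cdots\otimes a_k)
  =\ell\,X^k_{a_k}\cdots X^1_{a_1}\rho .
\]
It is linear in each letter, and we extend the notation to linear combinations of words of
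equal length. With $\eta=\eps/(1-\eps)$, we have
$\psi_k=(1-\eps)^k\langle(M+\eta R)^k\rangle_\vphi$.

The letter $\sigma=\tau+E$ satisfies $\Pi\sigma_a=\Pi M_a=M_a\Pi$, and we also have
$\Pi R_a=R_a\Pi$. Consider a word in the letters $\sigma$, $M$ and $R$. Writing $\ell=\ell\Pi$
and moving $\Pi$ through the product, we see that its functional is unchanged when every
$\sigma$ is replaced by $M$. Consequently,
\begin{equation}\label{eq:two}
  \psi_k=(1-\eps)^k\bigl\langle(\sigma+\eta R)^k\bigr\rangle_\vphi
  \qquad\text{and}\qquad
  \psi_{bL}=(1-\eps)^{bL}\langle Q^b\rangle_\vphi
\end{equation}
for all $k,b\in\N$, where
\[
  Q=(\sigma+\eta R)^L-\sigma^L+\frac1L\sum_{j=1}^L\sigma^{j-1}M\sigma^{L-j}.
\]

\emph{2.~Cutting the words.} Substitute $\sigma=\tau+E$ in $Q$, and group the resulting words
by the set $J\subseteq\{1,\ldots,L\}$ of positions that are not occupied by $\tau$. The
contributions with $J=\emptyset$ cancel. For $J=\{j_1<\cdots<j_s\}$ with $s\ge1$, the positions
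in $J$ carry the expression
\[
  (E+\eta R)^s-E^s+\frac1L\sum_{u=1}^sE^{u-1}ME^{s-u}.
\]
A word factorises after each of these positions. Indeed, for $X\in\{M,E,R\}$, $\rho\in K_n$,
$g<2L$ and any word $Y$, expansion in the basis $\rho_1,\ldots,\rho_r$ gives
\begin{equation}\label{eq:factor}
  \langle\tau^gXY\rangle_\rho=\sum_{i=1}^rX[\rho,g,i]\otimes\langle Y\rangle_{\rho_i}.
\end{equation}

We record this in a finite directed multigraph. Its vertices are the pairs $(\rho,g)$ with
$\rho\in\{\vphi,\rho_1,\ldots,\rho_r\}$ and $0\le g<L$. For every non-empty $J$ as above and
every $(i_1,\ldots,i_s)\in\{1,\ldots,r\}^s$, there is an edge $e$ from $(\rho,g)$ to
$(\rho_e,g_e)=(\rho_{i_s},L-j_s)$. Given such an edge and $X\in\{M,E,R\}$, abbreviate
\[
  X^{(1)}=X[\rho,\,g+j_1-1,\,i_1],\qquad
  X^{(u)}=X[\rho_{i_{u-1}},\,j_u-j_{u-1}-1,\,i_u]\quad(2\le u\le s).
\]
All gaps occurring here are at most $2L-2$. Attach to $e$ the functional $\mu_e$ on
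$\A_{g+j_s}$ defined by
\begin{align*}
  (1-\eps)^{-L}\mu_e={}&\bigotimes_{u=1}^s\bigl(E^{(u)}+\eta R^{(u)}\bigr)
     -\bigotimes_{u=1}^sE^{(u)}\\
  &+\frac1L\sum_{u=1}^sE^{(1)}\otimes\cdots\otimes E^{(u-1)}\otimes M^{(u)}
     \otimes E^{(u+1)}\otimes\cdots\otimes E^{(s)} .
\end{align*}
Repeated use of \eqref{eq:factor} shows that, for every word $Y$,
\begin{equation}\label{eq:step}
  (1-\eps)^L\langle\tau^gQY\rangle_\rho
  =\sum_{e\text{ from }(\rho,g)}\mu_e\otimes\langle\tau^{g_e}Y\rangle_{\rho_e}.
\end{equation}

\emph{3.~Positivity.} Since $\eta\ge4\kappa$, Lemma~\ref{lem:dom} gives
$E^{(u)}+\eta R^{(u)}\ge3\kappa R^{(u)}\ge0$. Bounding the other terms by the same lemma and
\eqref{eq:tensor}, we obtain
\[
  (1-\eps)^{-L}\mu_e\ge\kappa^s\,(3^s-1-s)\bigotimes_{u=1}^sR^{(u)} .
\]
As $3^s>s+1$, every $\mu_e$ is positive and non-zero.

\emph{4.~Realisability.} We have $\ell X_\one=\ell$ for $X\in\{\tau,\sigma,M,R\}$. Evaluating
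\eqref{eq:step} at the unit, with $Y$ empty, we find
\[
  \sum_{e\text{ from }(\rho,g)}\mu_e(\one)=(1-\eps)^L(1+\eta)^L=1 .
\]
So the weights $\mu_e(\one)$ define a random walk on the graph, which we start at $(\vphi,0)$.
Its successive edges form a finite Markov chain. Let $\psi$ be the realisable state that
Lemma~\ref{lem:concat} associates with this chain and the block states $\mu_e/\mu_e(\one)$. By
\eqref{eq:two} and \eqref{eq:step},
\[
  \psi_{bL}=\sum_{e_1,\ldots,e_b}\mu_{e_1}\otimes\cdots\otimes\mu_{e_b}\otimes
  \rho_{e_b}|_{g_{e_b}},
\]
where the sum runs over the paths of length $b$ from $(\vphi,0)$. The last factor occupies
fewer than $L$ sites. Hence $\psi_{bL}$ and $\psi$ agree on $\A_{(b-1)L}$. As $b$ is arbitrary,
$\psi|_k=\psi_k$ for all $k$, and so $\psi\in\Rd$.

\emph{5.~Distance.} Let $k\le L$. Expand the first formula in \eqref{eq:two} into words in the
two letters $\tau$ and $E+\eta R$. By \eqref{eq:factor} and Lemma~\ref{lem:dom}, each of these
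words has a positive functional. Keeping only $\tau^k$ gives $\psi|_k\ge(1-\eps)^k\vphi|_k$, and
\eqref{eq:dom} yields $\|(\vphi-\psi)|_k\|\le2k\eps$. For $k>L$, this inequality holds because
$k\eps>1$.
\end{proof}

\section{Stability of Process Dimension}

We come to the main results. The first one bounds the speed at which the closed sets in
\eqref{eq:closed} shrink to $\Sd$. It requires no stationarity.

\begin{theorem}\label{thm:window}
Let $d\ge1$ and $N\ge2$. For every state $\vphi$ on $\Af$ with $\rk_N(\vphi)\le d$, there is a
realisable state $\psi$ with
\[
  \dim(\psi)\le d\qquad\text{and}\qquad D(\vphi,\psi)\le1000\,(dq)^3\,\frac{\log_2N}{N}.
\]
\end{theorem}
\begin{proof}
Put $\eps=208(dq)^3\log_2(N)/N$. If $\eps>\frac12$, the asserted bound exceeds $2$, and we may
take $\psi=\omega^{\otimes\N}$. Otherwise, $dq/\eps\le N$ and \eqref{eq:Neps} give
$N_\eps\le N$. So $\vol_{d+1}(N_\eps)=0$, and Proposition~\ref{prop:repair} applies.
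\end{proof}

In particular, a finite test of positivity guarantees that a linear model can be repaired
without enlarging it.

\begin{corollary}
Let $N\ge2$, and suppose that a linear model of dimension $d$ generates a positive functional
$\chi$ on $\A_{2N}$. Then there is a state $\psi\in\Rd$ with
\[
  \bigl\|\chi|_k-\psi|_k\bigr\|\le1000\,k\,(dq)^3\,\frac{\log_2N}{N}
  \qquad\text{for all }k\le2N .
\]
\end{corollary}
\begin{proof}
The state $\chi\otimes\omega^{\otimes\N}$ has $\rk_N\le d$.
\end{proof}

By Theorem~\ref{thm:spectral}, the sets $\{\dim_t\le d\}$ are closed as well. As
$t\downarrow0$, they decrease to the stationary part of $\Sd$. Our second result is the
corresponding estimate.

\begin{theorem}\label{thm:corr}
For every $d\ge1$ there are $C,t_0>0$, depending only on $d$ and $q$, with the following
property. If $0<t\le t_0$ and $\vphi$ is a stationary state with $\dim_t(\vphi)\le d$, then there
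is a realisable state $\psi$ with
\[
  \dim(\psi)\le d\qquad\text{and}\qquad
  D(\vphi,\psi)\le C\,\frac{\bigl(\log\log\frac1t\bigr)^2}{\log\frac1t}.
\]
\end{theorem}
\begin{proof}
Let $0<\eps\le\frac12$ and $N=N_\eps$. We first add noise, so that no past of length at most $N$
is too rare. Let $\Lambda$ act at every site as $a\mapsto(1-\eps)a+\eps\,\omega(a)\one$, and put
$\vphi'=\vphi\circ\Lambda$. Then $\vphi'|_k$ dominates both $(1-\eps)^k\vphi|_k$ and
$\eps^k\omega^{\otimes k}$. The first fact gives $D(\vphi,\vphi')\le2\eps$. The second gives
$\|A\|\le(q/\eps)^N$ for every positive $A\in\A_j$ with $j\le N$ and $\vphi'(A)=1$.

We estimate $\vol_{d+1}(N)$ for the state $\vphi'$. A determinant is linear in each row, so it
suffices to consider $\rho_i=\tau_{A_i}\vphi'$ with elements $A_i$ as just described. By
stationarity, $\rho_i(B_j)=\vphi(X_i^*Y_j)$, where $X_i$ is the translate of $\Lambda(A_i)$ that
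ends at site $0$, and $Y_j=\Lambda(B_j)$. Here $\|X_i\|\le(q/\eps)^N$ and $\|Y_j\|\le1$. Since
$\dim_t(\vphi)\le d$, Lemma~\ref{lem:criterion} shows that the smallest singular value of
$(\rho_i(B_j))_{ij}$ is at most $t(d+1)(q/\eps)^N$. The entries of this matrix are bounded by $1$,
so its other singular values are at most $d+1$. Thus
\[
  \vol_{d+1}(N)\le t\,(d+1)^{d+1}(q/\eps)^N .
\]
By \eqref{eq:Neps}, there is a constant $C_1\ge1$, depending only on $d$ and $q$, such that the
right-hand side is at most $\theta^{d^2}$ whenever
\[
  u:=\log\frac1t\ \ge\ \frac{C_1}{\eps}\Bigl(\log\frac1\eps\Bigr)^2 .
\]
For large $u$, the choice $\eps=C_1(\log u)^2/u$ satisfies $2\le1/\eps\le u$ and hence this
condition. Proposition~\ref{prop:repair}, applied to $\vphi'$, gives $\psi\in\Rd$ with
$D(\vphi,\psi)\le4\eps$.
\end{proof}

The approximants in these theorems need not be stationary. Restarting them at random times makes
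them stationary, and even mixing.

\begin{proposition}\label{prop:restart}
Let $\vphi$ be stationary, $\psi\in\Rd$ and $D(\vphi,\psi)\le\gamma^2$, where $0<\gamma\le1$. Then
there is an exponentially mixing C*-finitely correlated state $\psi'\in\Rd$ with
$D(\vphi,\psi')\le4\gamma$.
\end{proposition}
\begin{proof}
Let $(V,T,v,\ell)$ be either the canonical OOM of $\psi$ or a realisation of it. In both cases
$T_\one$ is a contraction. Put
\[
  T'_ax=(1-\gamma)T_ax+\gamma\,\ell(T_ax)\,v,\qquad
  v'=\gamma\sum_{j\ge0}(1-\gamma)^jT_\one^jv .
\]
This is a linear model with $T'_\one v'=v'$. Expanding the products shows that the functionals it
generates are convex combinations of tensor products of marginals of $\psi$, with weights that
depend only on $\gamma$. So both choices of $V$ yield the same stationary state $\psi'$. The first
choice shows that $\dim(\psi')\le d$. The second is a realisation, with the completely positive
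unital map
\[
  a\otimes b\longmapsto\mathcal{E}\bigl(a\otimes((1-\gamma)b+\gamma\beta(b)\one)\bigr).
\]
On the invariant subspace $\ker\ell$ we have $T'_\one=(1-\gamma)T_\one$. Hence
$(T'_\one)^jx\to\ell(x)v'$ exponentially fast, which proves mixing.

In $\psi'|_k$, the terms with a restart between two of the $k$ sites have total weight at most
$k\gamma$. The remaining terms are proportional to the mixture, with weights $\gamma(1-\gamma)^j$,
of the marginals of $\psi$ on the sites $j+1,\ldots,j+k$. Because $\vphi$ is stationary, such a
marginal is within $(j+k)\gamma^2$ of $\vphi|_k$. The mean of $j$ is at most $1/\gamma$, so
$\|(\vphi-\psi')|_k\|\le2k\gamma+\gamma+k\gamma^2\le4k\gamma$.
\end{proof}

We can now give the exact form of the semi-continuity theorem.

\begin{corollary}\label{cor:closure}
For every $d$, the set $\Sd$ is the weak* closure of $\Rd$. Its stationary part is the closure of
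the mixing C*-finitely correlated states in $\Rd$. Consequently, process dimension is the largest
weak* lower semi-continuous function on the states of $\Af$ that agrees with it on the realisable
states.
\end{corollary}
\begin{proof}
The set $\Sd$ is closed, and Theorem~\ref{thm:window} applies to each of its elements for every
$N$. This gives the first assertion, and Proposition~\ref{prop:restart} gives the second. If $f$ is
lower semi-continuous and agrees with $\dim$ on realisable states, then $f\le d$ on $\Rd$, and
hence on $\Sd$.
\end{proof}

Finally, we show that the denominators in Theorems~\ref{thm:window} and~\ref{thm:corr} cannot be
improved. This remains true if the approximants are not required to be realisable and the error is
measured on a fixed number of sites. As in the classical examples of OOMs without an HMM, which are
reviewed in \cite{FLW}, we use a renewal process and an obstruction of Perron--Frobenius type.

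\begin{theorem}\label{thm:lower}
Let $\A=\C^2$ and $d\ge2$. There are constants $c,C>0$ and, for all sufficiently large $m\in\N$,
stationary binary processes $P_m$ such that
\begin{enumerate}
\item $\rk_N(P_m)\le d$ whenever $2N\le m$,
\item $\dim_t(P_m)\le d$ whenever $C(4/5)^m\le t<1$,
\item $\|(P_m-P')|_{2d-1}\|\ge c/m$ for every process $P'$ with $\dim(P')\le d$.
\end{enumerate}
In particular, the worst-case errors in Theorems~\ref{thm:window} and~\ref{thm:corr} are at least
of order $1/N$ and $1/\log\frac1t$, respectively.
\end{theorem}
\begin{proof}
Let $m\ge\max(10,2d)$ and $h_n=(1+\frac1m)^{\min(n,m)}\in[1,e]$. For $n\ge0$ define
\begin{align*}
  u_n&=2^{-n}\Bigl(\frac{49}{50}+\frac{(-1)^n}{50}h_n\Bigr),\\
  w_n&=u_n-2u_{n+1}+u_{n+2}
     =2^{-n}\Bigl(\frac{49}{200}+\frac{(-1)^n}{50}\bigl(h_n+h_{n+1}+\tfrac14h_{n+2}\bigr)\Bigr).
\end{align*}
Then $2^{-n}/10\le w_n\le2^{-n}$. Telescoping gives $\sum_{n\ge k}(n-k+1)w_n=u_k$, and $u_0=1$. Let
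$P$ be the stationary renewal process in which the numbers of zeros between successive ones are
independent, with law proportional to $(w_n)$. It is ergodic, and its word probabilities satisfy
$P(10^n1)=w_n$ and $P(0^n)=u_n$. Let $P_m$ be the mixture, with equal weights, of $P$ and the $d-2$
i.i.d.\ processes in which a zero has probability $\frac13,\ldots,\frac1d$. These i.i.d.\ processes
have dimension one. By subadditivity of rank and Theorem~\ref{thm:spectral}, it suffices to prove
the first two assertions for $P$, with $2$ in place of $d$. Write $\lambda_1=-\frac12(1+\frac1m)$
and $\lambda_j=1/j$ for $2\le j\le d$.

\emph{1.~Hankel rank.} Let $x$ and $y$ be words with $|x|\le N$ and $|y|=N$. If $x$ ends in $10^i$,
the renewal property shows that $y\mapsto P(xy)$ is a multiple of
$y\mapsto P(10^iy)=P(0^iy)-P(0^{i+1}y)$. So $\rk_N(P)$ is the rank of the matrix $(P(0^iy))$ with
$0\le i\le N$. The column of $y=0^N$ is $(u_{i+N})_i$. If $y$ starts with $0^j1$, its column is a
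multiple of $(u_{i+j}-u_{i+j+1})_i$. All these indices are at most $2N\le m$. Hence every column is
a linear combination of $(\lambda_1^i)_i$ and $(\lambda_2^i)_i$.

\emph{2.~Canonical correlations.} Let $G^-$ be the number of zeros at the end of the past, and
$G^+$ the number of zeros at the beginning of the future. Then $P(G^-=i,\,G^+=j)=w_{i+j}$. Past and
future are conditionally independent given $G^-$, and also given $G^+$. Therefore $\Gamma_P$ has
its range in the functions of $G^-$, and it vanishes on the orthogonal complement of the functions
of $G^+$. Between these two spaces it has the matrix
\[
  \Bigl(\frac{w_{i+j}}{\sqrt{p_ip_j}}\Bigr)_{i,j\ge0},\qquad
  p_i=\sum_{j\ge0}w_{i+j}\ge\frac{2^{-i}}{10}.
\]
Define $\tilde w_n$ like $w_n$, but with $(1+\frac1m)^n$ in place of $h_n$. Then $\tilde w_n=w_n$
for $n\le m-2$, and $|\tilde w_n|\le0.55^n$ for all $n$. Since $0.55\sqrt2<4/5$, the matrix
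$(\tilde w_{i+j}/\sqrt{p_ip_j})$ differs from the one above by at most $C(4/5)^m$ in
Hilbert--Schmidt norm, with an absolute constant $C$. Its rank is at most two, so every
three-dimensional subspace of $\Hi^+$ contains a unit vector $\zeta$ with
$\|\Gamma_P\zeta\|\le C(4/5)^m$.

\emph{3.~Distance.} For $n\le m$ we have $P_m(0^n)=\sum_{j=1}^d\alpha_j\lambda_j^n$, with
coefficients $\alpha_j>0$ that do not depend on $m$. Consider the map
\[
  \mathbb{R}^{2d}\to\mathbb{R}^{2d},\qquad
  (\alpha',\lambda')\longmapsto\Bigl(\sum_{j=1}^d\alpha'_j(\lambda'_j)^n\Bigr)_{n=0}^{2d-1}
\]
at the point $\alpha'=\alpha$, $\lambda'=(-\frac12,\frac12,\ldots,\frac1d)$. Up to non-zero column
factors, its Jacobian there is a confluent Vandermonde matrix with distinct nodes. So the map has a
Lipschitz local inverse, and this inverse does not depend on $m$.

Suppose that $\dim(P')\le d$ and $\|(P_m-P')|_{2d-1}\|<c/m$. For large $m$, the local inverse yields
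real $\alpha'$ and $\lambda'$, within $O(c/m)$ of $\alpha$ and $\lambda$, such that
\begin{equation}\label{eq:prony}
  P'(0^n)=\sum_{j=1}^d\alpha'_j(\lambda'_j)^n
\end{equation}
for $0\le n<2d$. If $c$ is small enough, depending only on $d$, then $\alpha'_1>0$ and
$-\lambda'_1>|\lambda'_j|$ for all $j\ge2$. Each side of \eqref{eq:prony} satisfies a monic linear
recurrence of order at most $d$; for the left side, apply the Cayley--Hamilton theorem to the
canonical OOM of $P'$. Their difference thus satisfies such a recurrence of order at most $2d$, so
\eqref{eq:prony} holds for all $n$. But then $P'(0^n)<0$ for large odd $n$, which is impossible.

For the final statement, take $m=2N$ and $m=\lceil\log(C/t)/\log(5/4)\rceil$, respectively.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The memories in Corollary~\ref{cor:closure} cannot in general be kept bounded. The states
  realisable with a memory of bounded dimension form a compact set, whereas the three-dimensional
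  processes of \cite{FLW} are not realisable at all.
\item Two questions remain open. We do not know whether the numerators $\log_2N$ and
  $(\log\log\frac1t)^2$ can be removed. We also do not know whether the square root lost in
  Proposition~\ref{prop:restart} is necessary when the approximants have to be stationary.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{BPP} B.~Balle, P.~Panangaden and D.~Precup.
Singular value automata and approximate minimization. arXiv:1711.05994.

\bibitem{Beigi} S.~Beigi.
A new quantum data processing inequality.
\emph{J. Math. Phys.} 54 (2013), 082202. arXiv:1210.1689.

\bibitem{BR} O.~Bratteli and D.~W.~Robinson.
\emph{Operator Algebras and Quantum Statistical Mechanics 1}. Second edition, Springer, 1987.

\bibitem{Braunstein} S.~L.~Braunstein, C.~M.~Caves, R.~Jozsa, N.~Linden, S.~Popescu and R.~Schack.
Separability of very noisy mixed states and implications for NMR quantum computing.
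\emph{Phys. Rev. Lett.} 83 (1999), 1054--1057.

\bibitem{DCCWP} G.~De las Cuevas, T.~S.~Cubitt, J.~I.~Cirac, M.~M.~Wolf and D.~P\'erez-Garc\'ia.
Fundamental limitations in the purifications of tensor networks.
\emph{J. Math. Phys.} 57 (2016), 071902. arXiv:1512.05709.

\bibitem{DKN} G.~De las Cuevas, A.~Klingler and T.~Netzer.
Approximate tensor decompositions: disappearance of many separations. arXiv:2004.10219.

\bibitem{FGLRW} M.~Fanizza, N.~Galke, J.~Lumbreras, C.~Rouz\'e and A.~Winter.
Learning finitely correlated states: stability of the spectral reconstruction. arXiv:2312.07516.

\bibitem{FLW} M.~Fanizza, J.~Lumbreras and A.~Winter.
Quantum theory in finite dimension cannot explain every general process with finite memory.
arXiv:2209.11225.

\bibitem{FNW} M.~Fannes, B.~Nachtergaele and R.~F.~Werner.
Finitely correlated states on quantum spin chains.
\emph{Commun. Math. Phys.} 144 (1992), 443--490.

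\bibitem{GT} S.~A.~Goreinov and E.~E.~Tyrtyshnikov.
The maximal-volume concept in approximation by low-rank matrices.
\emph{Contemp. Math.} 280 (2001), 47--51.

\bibitem{Heller} A.~Heller.
On stochastic processes derived from Markov chains.
\emph{Ann. Math. Statist.} 36 (1965), 1286--1291.

\bibitem{Jaeger} H.~Jaeger.
Observable operator models for discrete stochastic time series.
\emph{Neural Comput.} 12 (2000), 1371--1398.

\bibitem{KGE} M.~Kliesch, D.~Gross and J.~Eisert.
Matrix-product operators and states: NP-hardness and undecidability.
\emph{Phys. Rev. Lett.} 113 (2014), 160503.

\bibitem{LSA} W.~L\"ohr, A.~Szko{\l}a and N.~Ay.
Process dimension of classical and non-commutative processes. arXiv:1108.3984.

\bibitem{ZJ} M.-J.~Zhao and H.~Jaeger.
Norm observable operator models. \emph{Neural Comput.} 22 (2010).

\end{thebibliography}

\end{document}
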